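# Exact Orders in the Hierarchy of Deficiency Distances for Finitely Many Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**—Consider two statistical experiments with the same $k$ hypotheses. Let $\Delta_m$ be the largest difference of their Bayes risks over decision problems with $m$ actions and losses in $[0,1]$. Thus $\Delta_2$ compares total variation distances between mixtures, and $\Delta_\infty=\sup_m\Delta_m$ is the Le Cam distance. For fixed $k$, $m$, $n$ we find, up to constant factors, the largest possible value of $\Delta_n$ given that $\Delta_m\le\varepsilon$. For $2\le m<n\le k$ it is $\varepsilon\log^{2\lceil (n-m)/2\rceil}(1/\varepsilon)$. So two additional actions cost a factor $\log^2(1/\varepsilon)$, and one additional action already costs the same. Any fixed number of actions above $k$ gives the same order as $k$ actions. For $n=\infty$ the order is $\varepsilon^{2/k}$, for every fixed $m\ge2$. As consequences, we find how precisely total variation distances determine the Bayes error probability and Lipschitz f-divergences of $k$ measures.

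**Keywords:** comparison of experiments, deficiency, f-divergence, Le Cam distance, total variation distance.

**Mathematics Subject Classification:** 62B15, 62B10, 94A17, 41A30.

## 1. INTRODUCTION AND MAIN RESULTS

An experiment with $k\ge2$ hypotheses is a collection $\mathbb E=(\Omega,\mathscr F,\mathsf P_1,\dots,\mathsf P_k)$ of probability measures on one measurable space. Let $p_1,\dots,p_k$ be their densities with respect to a dominating measure $\mu$. A decision problem with $m$ actions consists of a prior $(\nu_1,\dots,\nu_k)$ and utilities $u_j(a)\in[0,1]$, $a=1,\dots,m$. Its value, which is one minus the Bayes risk for the loss $1-u$, is
$$V(\mathbb E)=\int\max_{a\le m}\sum_{j=1}^k\nu_ju_j(a)p_j\,d\mu .$$
If $\mathbb F$ is a second experiment, with measures $\mathsf Q_1,\dots,\mathsf Q_k$, put
$$\Delta_m(\mathbb E,\mathbb F)=\sup|V(\mathbb E)-V(\mathbb F)|,\qquad \Delta_\infty=\sup_m\Delta_m ,$$
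where the first supremum is over all problems with $m$ actions. Up to normalization, $\Delta_2\le\Delta_3\le\cdots$ are the deficiency distances of Torgersen [15, 16], and $\Delta_\infty$ is the distance of Le Cam [13].

The first member of this hierarchy involves only total variation norms:
$$\Delta_2(\mathbb E,\mathbb F)=\frac12\sup_{\sum|a_j|\le1}\Big|\,\Big\|\sum_ja_j\mathsf P_j\Big\|-\Big\|\sum_ja_j\mathsf Q_j\Big\|\,\Big|. \tag{1.1}$$
It is also the Hausdorff distance, in the maximum norm, between the sets of power functions of all tests in $\mathbb E$ and in $\mathbb F$.

The last member is tied to f-divergences. Let $T$ be the simplex of probability vectors in $\mathbb R^k$. The standard measure $S_{\mathbb E}$ is the image of $\sum_j\mathsf P_j$ under the map $(p_1,\dots,p_k)/\sum_jp_j$ into $T$. For a convex function $\mathsf f$ on $T$, the f-divergence of the $k$ measures is $\mathsf I_{\mathsf f}(\mathbb E)=\int\mathsf f\,dS_{\mathbb E}$, see [10]. Up to factors depending on $k$, $\Delta_\infty$ is the supremum of $|\mathsf I_{\mathsf f}(\mathbb E)-\mathsf I_{\mathsf f}(\mathbb F)|$ over convex $1$-Lipschitz $\mathsf f$.

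For $k=2$, every f-divergence is, up to a constant, a mixture of the norms in (1.1) with positive weights [8], and $\Delta_\infty=\Delta_2$ [15]. Gushchin [9] starts from this description of dichotomies by testing problems and finds the least increment of an f-divergence compatible with given total variation distances. For $k\ge3$ there is no such representation. It remains true that $\Delta_2=0$ implies $\Delta_\infty=0$ and that all the $\Delta_m$ define the same topology [15, 16], but this says nothing about their sizes.

Our purpose is to find the sizes. For $2\le m\le n\le\infty$ define
$$\omega_{m,n}(\varepsilon)=\sup\{\Delta_n(\mathbb E,\mathbb F):\ \Delta_m(\mathbb E,\mathbb F)\le\varepsilon\},$$
the supremum being over all pairs of experiments with $k$ hypotheses. We determine the order of every one of these functions. Throughout, $c$ and $C$ are positive constants depending only on $k$, $m$, $n$, and $A\asymp B$ means $cB\le A\le CB$. No uniformity in $k$, $m$, $n$ is claimed.

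We begin with two cases in which the relation is linear. We write $\mathbb E\succeq\mathbb F$ if $V(\mathbb E)\ge V(\mathbb F)$ in every decision problem, as happens when $\mathbb F$ is obtained from $\mathbb E$ by a Markov kernel.

**Proposition 1.1.** *Let $2\le n<\infty$.*

(i) *If $n\ge k$, then $\Delta_n\le C\Delta_k$.*

(ii) *If $\mathbb E\succeq\mathbb F$, then $\Delta_n(\mathbb E,\mathbb F)\le\binom n2\Delta_2(\mathbb E,\mathbb F)$.*

Part (i) is a restatement of a theorem of Wang and Sun [17] on piecewise linear functions, and (ii) is elementary. Our main result is the following theorem.

**Theorem 1.1.** *Let $k\ge2$ and $2\le m\le n<\infty$. Then, for $0<\varepsilon\le1/2$,*
$$\omega_{m,n}(\varepsilon)\asymp\varepsilon\log^{\varkappa}\frac1\varepsilon,\qquad \varkappa=2\Big\lceil\frac{\min(n,k)-\min(m,k)}{2}\Big\rceil. \tag{1.2}$$
*If $m<n\le k$, the lower bound is attained in the problem of choosing among the first $n$ hypotheses, with equal prior probabilities and zero-one loss.*

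So the first $k-1$ distances $\Delta_2,\dots,\Delta_k$ are pairwise not Lipschitz equivalent, and only even powers of the logarithm occur. At the top of the hierarchy the logarithm gives way to a power.

**Theorem 1.2.** *Let $k\ge3$ and $2\le m<\infty$. Then, for $0<\varepsilon\le1/2$,*
$$\omega_{m,\infty}(\varepsilon)\asymp\varepsilon^{2/k}. \tag{1.3}$$

Thus no fixed number of actions controls the Le Cam distance with a better order than tests do. For $k=2$, (1.3) is the equality $\Delta_\infty=\Delta_2$ recalled above.

**Remark 1.1.** By Proposition 1.1(ii), when $\varkappa>0$ and $\varepsilon$ is small, the extremal pairs in Theorem 1.1 are not comparable. For comparable pairs, which are the subject of [9], we use (1.3) only as an upper bound and do not claim that it is sharp.

Let $e(\mathbb E)=1-k^{-1}\int\max_jp_j\,d\mu$ be the Bayes error probability for $k$ equally likely hypotheses.

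**Corollary 1.1.** *Let $k\ge3$, $0<\varepsilon\le1/2$, and let the suprema below be over all pairs for which* (1.1) *is at most $\varepsilon$. Then*
$$\sup|e(\mathbb E)-e(\mathbb F)|\asymp\varepsilon\log^{2\lfloor(k-1)/2\rfloor}(1/\varepsilon).$$
*Moreover, $\sup|\mathsf I_{\mathsf f}(\mathbb E)-\mathsf I_{\mathsf f}(\mathbb F)|\le C\varepsilon^{2/k}$ for every convex $1$-Lipschitz function $\mathsf f$ on $T$. This order is attained by one such $\mathsf f$, which does not depend on $\varepsilon$.*

**Example 1.1.** Suppose that all testing problems have the same Bayes risks in $\mathbb E$ and $\mathbb F$ to within $\varepsilon$. For three or four hypotheses, the error probabilities then agree to within $C\varepsilon\log^2(1/\varepsilon)$. For five or six they agree to within $C\varepsilon\log^4(1/\varepsilon)$. Neither bound can be improved. For four hypotheses, assuming the same agreement in all problems with three actions does not improve the order.

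The proof of Theorem 1.1 also answers a question in approximation theory. Hertrich, Basu, Di Summa and Skutella [11] proved that $\max(0,x_1,\dots,x_{n-1})$ is not a linear combination of maxima of fewer than $n$ affine functions. We find the cost of an approximate representation. Let $W_{m,n}(\eta)$ be the infimum of $\sum_i|c_i|$ over all finite sums such that
$$\Big|\max(0,x_1,\dots,x_{n-1})-\ell(x)-\sum_ic_ig_i(x)\Big|\le\eta,\qquad x\in[-1,1]^{n-1}.$$
Here $\ell$ is affine, and each $g_i$ is a maximum of $m$ affine functions bounded by $1$ in absolute value on the cube.

**Corollary 1.2.** *For $2\le m<n$ and all sufficiently small $\eta>0$,*
$$W_{m,n}(\eta)\asymp\log^{2\lceil(n-m)/2\rceil}(1/\eta).$$

**Remark 1.2.** The closest quantitative results known to us treat all Lipschitz or all smooth functions alike. Bourgain and Lindenstrauss [6] proved Hölder stability for the inversion of the cosine transform. The bounds of Bach [1] and of Yang and Zhou [18] for approximating Lipschitz functions by ridge functions imply $\Delta_\infty\le C\Delta_2^{2/(k+2)}$, and hence the same power bound for $\Delta_n$. Bobkov and Götze [3, 4] gave related quantitative forms of the Cramér–Wold theorem for the Kantorovich and Zolotarev distances. On the qualitative side, besides [11], Ongie, Willett, Soudry and Srebro [14] showed that piecewise linear functions need not have ridge representations of finite total weight. We know of no earlier determination of the order of $\omega_{m,n}$ for $2\le m<n\le k$ or for $k\ge3$, $n=\infty$.

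## 2. PROOFS

Let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior. Call an affine function *admissible* if it is bounded by $1$ in absolute value on $D$. Let $\mathscr M(D)$ be the space of finite signed measures on $D$ that annihilate all affine functions, with the total variation norm $\|\sigma\|$. Put
$$[\sigma]_m=\sup\Big|\int\max_{j\le m}\ell_j\,d\sigma\Big|,\qquad[\sigma]_\infty=\sup_m[\sigma]_m,$$
where the $\ell_j$ are admissible. These seminorms increase with $m$.

We regard $T$ as a subset of the unit ball of $\mathbb R^{k-1}$ through an isometry $p(x)=p_0+Ux$, where $p_0$ is the barycenter of $T$. The admissible functions on $T$ are the forms $\langle a,p\rangle$ with $a\in[-1,1]^k$. Approximating a convex $1$-Lipschitz function $\mathsf f$ on $T$ by maxima of its supporting affine functions, we get
$$\Big|\int\mathsf f\,d\sigma\Big|\le C[\sigma]_\infty,\qquad\sigma\in\mathscr M(T). \tag{2.1}$$

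**Lemma 2.1.** *The measure $\sigma=S_{\mathbb E}-S_{\mathbb F}$ belongs to $\mathscr M(T)$, $\|\sigma\|\le2k$, and*
$$\Delta_m(\mathbb E,\mathbb F)\le[\sigma]_m\le2k\,\Delta_m(\mathbb E,\mathbb F),\qquad 2\le m\le\infty.$$
*Every $\sigma\in\mathscr M(T)$ with $\|\sigma\|\le2$ arises from some pair of experiments.*

*Proof.* A standard measure has mass $k$ and integrates each coordinate to $1$. Also, $V(\mathbb E)$ is the integral against $S_{\mathbb E}$ of a maximum of $m$ admissible functions. This gives the first assertions and the left inequality. For the right inequality, take the uniform prior and the utilities $(a+1)/2$, where $a$ runs over the $m$ coefficient vectors.

Conversely, the positive and negative parts of $\sigma$ give the same integral $b_j\le1$ to the $j$th coordinate. Add to each part an atom of mass $1-b_j$ at the $j$th vertex, for every $j$. Each resulting measure $S$ is the standard measure of the experiment $\mathsf P_j(dp)=p_jS(dp)$ on $T$. □

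*Proof of Proposition 1.1.* (i) We recall the argument behind [17]. If $n>k$, the gradients of $n$ affine functions on $\mathbb R^{k-1}$ are affinely dependent. So $\sum\lambda_j\ell_j$ is constant for some $\lambda\ne0$ with $\sum\lambda_j=0$. Changing the sign of $\lambda$, we may assume that the constant is nonpositive.

Let $J=\{j:\lambda_j>0\}$ and $w=\max_{j\notin J}\ell_j$. Then $\min_{j\in J}\ell_j\le w$. By inclusion and exclusion,
$$w=\min_{j\in J}\max(w,\ell_j)=\sum_{\varnothing\ne I\subseteq J}(-1)^{|I|+1}\max\big(w,\max_{j\in I}\ell_j\big).$$
The term $I=J$ is $\pm\max_{j\le n}\ell_j$. Every other term, and $w$ itself, involves fewer than $n$ functions. Hence $[\sigma]_n\le2^n[\sigma]_{n-1}$, and (i) follows by iteration.

(ii) In terms of the decreasing rearrangement of $y\in\mathbb R^n$, the function $\sum_{i<j}\max(y_i,y_j)-\max_jy_j$ is linear, with the nonincreasing coefficients $n-2,n-2,n-3,\dots,0$. It is therefore a maximum of linear forms. Substitute for $y_1,\dots,y_n$ the linear forms that define a decision problem. The integral of the resulting function against $S_{\mathbb E}-S_{\mathbb F}$ is nonnegative. So $V(\mathbb E)-V(\mathbb F)$ is at most the sum of the corresponding differences for the $\binom n2$ subproblems with two actions. □

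Both halves of Theorem 1.1 rest on the functions
$$B_r(y)=\int_{-1}^1\prod_{j=1}^r\operatorname{sgn}(s-y_j)\,ds,\qquad y\in[-1,1]^r .$$
For $I\subseteq\{1,\dots,r\}$ let $M_I=\max_{j\in I}y_j$, with $M_\varnothing=-1$. Then $1-M_I=\int_{-1}^1\prod_{j\in I}\mathbf 1_{\{s>y_j\}}\,ds$. Since $\operatorname{sgn}(s-y_j)=2\cdot\mathbf 1_{\{s>y_j\}}-1$ for almost all $s$, expanding the products gives
$$1-\max_jy_j=2^{-r}\sum_IB_{|I|}(y_I),\qquad B_r(y)=\sum_I(-1)^{r-|I|}2^{|I|}(1-M_I). \tag{2.2}$$
The functions $B_0$ and $B_1$ are affine.

We next write $B_r$ as a superposition of functions of one linear form. Let $r\ge2$, $0<\delta\le1/4$ and $L=\log(1/\delta)$. Let $\Sigma$ be the unit sphere of the hyperplane $H=\{\alpha\in\mathbb R^r:\sum\alpha_j=0\}$, with surface measure $d\theta$ (counting measure if $r=2$). Put $\theta_*=\min_j|\theta_j|$, $\Sigma^\delta=\{\theta\in\Sigma:\theta_*\ge\delta^2\}$, and
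$$q_\theta(\rho)=\prod_{j=1}^r\frac{\rho^2\theta_j^2}{\rho^2\theta_j^2+\delta^2},\qquad\varphi_\theta(u)=\int_0^\infty\cos\Big(\rho u+\frac{r\pi}2\Big)q_\theta(\rho)\frac{d\rho}{\rho^2}.$$

**Lemma 2.2.** *There are a number $\gamma_r$ and an affine function $A$ (depending on $r$ and $\delta$, and constant if $r$ is even) such that*
$$\Big|B_r(y)-A(y)-\gamma_r\int_{\Sigma^\delta}\varphi_\theta(\langle\theta,y\rangle)\frac{d\theta}{\theta_1\cdots\theta_r}\Big|\le C_r\sqrt\delta,\qquad y\in[-1,1]^r. \tag{2.3}$$
*Moreover,*
$$\int_{\Sigma^\delta}\frac{d\theta}{|\theta_1\cdots\theta_r|}\le C_rL^{r-2}. \tag{2.4}$$

*Proof.* Let $f(s)=\operatorname{sgn}(s)e^{-\delta|s|}$ and $\tilde B(y)=\int_{\mathbb R}\prod_jf(s-y_j)\,ds$. The interval $[-1,1]$ contributes $B_r(y)+O(\delta)$ to this integral. With $Y=\sum y_j$, its complement contributes exactly
$$\frac{e^{-r\delta}}{r\delta}\big(e^{\delta Y}+(-1)^re^{-\delta Y}\big).$$
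This is a constant plus $O(\delta)$ for even $r$, and $2Y/r+O(\delta)$ for odd $r$. Hence $B_r=\tilde B+A+O(\delta)$ with $A$ as required.

The Fourier transform $\int f(s)e^{ias}ds=2ia/(a^2+\delta^2)$ belongs to $L^p$ for every $p>1$. By the convolution theorem, $\tilde B(y)$ is a real multiple of
$$i^r\int_He^{i\langle\alpha,y\rangle}\prod_j\frac{\alpha_j}{\alpha_j^2+\delta^2}\,d\alpha ,$$
and this integral converges absolutely by Young's inequality. Take real parts and write $\alpha=\rho\theta$, $d\alpha=\rho^{r-2}d\rho\,d\theta$. We obtain
$$\tilde B(y)=\gamma_r\int_\Sigma\varphi_\theta(\langle\theta,y\rangle)\frac{d\theta}{\theta_1\cdots\theta_r}.$$

On $\Sigma$ the largest coordinate is at least some $c_r>0$, and the smallest is at most $-c_r$. On each of the finitely many pieces where their indices are fixed, the other $r-2$ coordinates form a chart with bounded Jacobian. Therefore
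$$\int_{\{\theta_*\ge t\}}\frac{d\theta}{|\theta_1\cdots\theta_r|}\le C_r\log^{r-2}(2/t),\qquad0<t\le1, \tag{2.5}$$
which proves (2.4). Finally,
$$|\varphi_\theta|\le\int_0^\infty\frac{\theta_*^2\,d\rho}{\rho^2\theta_*^2+\delta^2}=\frac{\pi\theta_*}{2\delta}.$$
Split $\Sigma\setminus\Sigma^\delta$ dyadically according to $\theta_*$ and use (2.5). This set contributes at most $C_r\delta L^{r-2}\le C_r'\sqrt\delta$. □

The upper bound in Theorem 1.1 needs only the case $r=4$. It is applied with one argument that is itself a maximum.

**Lemma 2.3.** *For every $D$, every $\sigma\in\mathscr M(D)$, $2\le m\le n<\infty$ and $0<\delta\le1/4$,*
$$[\sigma]_n\le CL^{2\lceil(n-m)/2\rceil}\big([\sigma]_m+\sqrt\delta\,\|\sigma\|\big).$$

*Proof.* Take $r=4$. Each factor of $q_\theta$ is one minus the characteristic function of a symmetric Laplace law. Hence $q_\theta(\rho)=\int\cos(\rho t)\,\tau_\theta(dt)$ for a signed measure with $\|\tau_\theta\|\le16$. From $\int_0^\infty(1-\cos\rho v)\rho^{-2}d\rho=\pi|v|/2$ we get
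$$\varphi_\theta(u)-\varphi_\theta(0)=-\frac\pi2\int\big[(u-|t|)^++(-u-|t|)^+\big]\tau_\theta(dt). \tag{2.6}$$
For $|u|\le2$ only the values $|t|\le2$ contribute.

Let $\ell_1,\ell_2,\ell_3$ be admissible, let $w$ be a maximum of $s\ge1$ admissible functions, and put $u=\langle\theta,(\ell_1,\ell_2,\ell_3,w)\rangle$. Each positive part in (2.6) has the form $(\ell+bw)^+$, where $\ell$ is affine, $|\ell|\le4$ on $D$, and $|b|\le1$. If $b\ge0$, this is a maximum of $s+1$ affine functions bounded by $5$. If $b<0$, it equals $\max(\ell,|b|w)-|b|w$. In both cases its integral against $\sigma$ is at most $5[\sigma]_{s+1}$ in absolute value. Lemma 2.2 now gives
$$\Big|\int B_4(\ell_1,\ell_2,\ell_3,w)\,d\sigma\Big|\le CL^2[\sigma]_{s+1}+C\sqrt\delta\,\|\sigma\|. \tag{2.7}$$

First let $n\ge3$, $s=n-2$ and $\ell_3\equiv1$. Then $B_4(\ell_1,\ell_2,1,w)=-B_3(\ell_1,\ell_2,w)$. By (2.2), this is $8\max(\ell_1,\ell_2,w)$ plus a fixed linear combination of a constant and of maxima of at most $n-1$ admissible functions. Hence
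$$[\sigma]_n\le CL^2[\sigma]_{n-1}+C\sqrt\delta\,\|\sigma\|,\qquad n\ge3. \tag{2.8}$$

Next let $n\ge4$ and $s=n-3$. By (2.2), $B_4(\ell_1,\ell_2,\ell_3,w)$ is $-16\max(\ell_1,\ell_2,\ell_3,w)$ plus a combination of the same kind. Hence (2.7) gives
$$[\sigma]_n\le C[\sigma]_{n-1}+CL^2[\sigma]_{n-2}+C\sqrt\delta\,\|\sigma\|.$$
Applying (2.8) to $[\sigma]_{n-1}$, we obtain
$$[\sigma]_n\le CL^2[\sigma]_{n-2}+C\sqrt\delta\,\|\sigma\|,\qquad n\ge4. \tag{2.9}$$
Iterate (2.9), and use (2.8) once if $n-m$ is odd. □

The extremal measure is a product of truncated kernels $1/x$ and $1/x^2$.

**Lemma 2.4.** *Let $2\le m<n$, $d=n-1$, $\varkappa=2\lceil(n-m)/2\rceil$ and $0<\delta\le1/4$. There is $\sigma\in\mathscr M([-1,1]^d)$ such that*
$$\|\sigma\|\le C\delta^{-2}L^{d-1},\qquad\Big|\int\max(0,x_1,\dots,x_d)\,d\sigma\Big|\ge cL^d,\qquad[\sigma]_m\le CL^{d-\varkappa}.$$

*Proof.* Let $Z$ be uniformly distributed on $[1,2]$. Define signed measures $\zeta$ and $\zeta_*$ on $[-1,1]$ by
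$$\int g\,d\zeta=\int_\delta^{1/2}\mathsf E\big[g(sZ)-g(-sZ)\big]\frac{ds}s,$$
$$\int g\,d\zeta_*=\int_{\delta^2}^{\delta/2}\mathsf E\big[g(sZ)+g(-sZ)-2g(0)\big]\frac{ds}{s^2}.$$
Put $\sigma=\zeta^{\otimes(d-1)}\otimes\zeta_*$. Since $\zeta_*$ annihilates affine functions, so does $\sigma$. The bound for $\|\sigma\|$ is immediate.

On the support of $\sigma$ we have $|x_d|\le\delta\le|x_j|$ for $j<d$. If some $x_j$ with $j<d$ is positive, then $\max(0,x_1,\dots,x_d)$ does not depend on $x_d$, and its integral against $\zeta_*$ vanishes. Otherwise the maximum equals $x_d^+$. Consequently
$$\int\max(0,x_1,\dots,x_d)\,d\sigma=(-1)^{d-1}\,\frac32\,\log^d\frac1{2\delta},$$
which gives the second assertion.

For the third assertion we compute $\hat\sigma(\xi)=\int e^{i\langle\xi,x\rangle}d\sigma$. Put
$$\Phi(a)=\int_0^a\mathsf E\sin(Zu)\frac{du}u,\qquad\Psi(a)=\int_0^a\mathsf E(1-\cos Zu)\frac{du}{u^2}.$$
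The function $\Phi$ has bounded variation on $\mathbb R$, because $|\mathsf E\sin Zu|\le2\min(|u|,1/|u|)$. The function $\Psi$ is increasing and bounded. For $\rho>0$ we have $\hat\sigma(\rho\xi)=i^{d-1}\rho\,G(\rho)$, where
$$G(\rho)=-2^d|\xi_d|\big[\Psi(\delta|\xi_d|\rho/2)-\Psi(\delta^2|\xi_d|\rho)\big]\prod_{j<d}\big[\Phi(\xi_j\rho/2)-\Phi(\delta\xi_j\rho)\big].$$
Uniformly for bounded $\xi$, this real function satisfies
$$\sup|G|+\operatorname{Var}G\le C,\qquad\int_0^\infty|G(\rho)|\frac{d\rho}\rho\le CL. \tag{2.10}$$
Here $\operatorname{Var}$ is the total variation on $(0,\infty)$. The second bound is Frullani's integral for the factor containing $\Psi$.

Let $\ell_1,\dots,\ell_r$ be admissible, $2\le r\le m$. Apply Lemma 2.2 to $B_r(\ell_1,\dots,\ell_r)$ with $\delta^6$ in place of $\delta$. The affine term integrates to zero, and the error term contributes at most $C\delta^3\|\sigma\|\le C$. For $\theta\in\Sigma$ write $\sum_j\theta_j\ell_j(x)=\langle\xi,x\rangle+\beta$; the vector $\xi$ is bounded. Since $d-1=n-2$,
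$$\int\varphi_\theta(\langle\xi,x\rangle+\beta)\,d\sigma=-\int_0^\infty\cos\Big(\rho\beta+\frac{(r+n)\pi}2\Big)G(\rho)q_\theta(\rho)\frac{d\rho}\rho. \tag{2.11}$$

By (2.10), this is always at most $CL$ in absolute value. If $r+n$ is odd, the cosine is $\pm\sin\rho\beta$. The integrals $\int_a^b\rho^{-1}\sin\rho\beta\,d\rho$ are bounded by an absolute constant. Also $Gq_\theta$ has bounded supremum and variation, because $q_\theta$ increases from $0$ to $1$. Integration by parts then bounds (2.11) by $C$. Together with (2.4), this gives
$$\Big|\int B_r(\ell_1,\dots,\ell_r)\,d\sigma\Big|\le\begin{cases}CL^{r-1}&\text{if }n-r\text{ is even},\\ CL^{r-2}&\text{if }n-r\text{ is odd}.\end{cases}$$
Over $2\le r\le m$, the largest of these exponents is $m-1$ if $n-m$ is even and $m-2$ if $n-m$ is odd. In both cases it equals $d-\varkappa$. The first identity in (2.2) completes the proof. □

*Proof of Theorem 1.1.* By Proposition 1.1(i) and monotonicity, it suffices to prove the upper bound for $n\le k$. There it follows from Lemma 2.1 and Lemma 2.3 with $\delta=\varepsilon^2$.

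Since $\omega_{m,n}$ is nondecreasing, it suffices to prove the lower bound for small $\varepsilon$. If $\varkappa=0$, take a suitable multiple of any fixed $\sigma\in\mathscr M(T)$ with $[\sigma]_m>0$. If $\varkappa>0$, then $m<k$, and by monotonicity in $n$ we may assume $m<n\le k$.

Map the cube $[-1,1]^{n-1}$ affinely into $T$ as follows. Put $x_n=0$, $\bar x=n^{-1}\sum_{j\le n}x_j$, and
$$p_j=\frac1k+\frac{x_j-\bar x}{2k}\quad(j\le n),\qquad p_j=\frac1k\quad(j>n).$$
Admissible functions on $T$ pull back to admissible functions on the cube. The function $\max_{j\le n}p_j$ pulls back to $(2k)^{-1}\max(0,x_1,\dots,x_{n-1})$ plus an affine function.

Take the measure of Lemma 2.4 with $\delta=\varepsilon^{1/3}$, transfer it to $T$, and multiply it by $c\varepsilon L^{\varkappa-(n-1)}$ with $c$ small. The resulting measure $\sigma$ satisfies $[\sigma]_m\le\varepsilon$ and $\|\sigma\|\le C\varepsilon^{1/3}L^{n-2}\le2$. By Lemma 2.1 it comes from a pair of experiments with $\Delta_m\le\varepsilon$. In the problem named in the theorem, their values differ by
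$$\frac1n\Big|\int\max_{j\le n}p_j\,d\sigma\Big|\ge c\,\varepsilon L^\varkappa .$$
Since $L=\frac13\log(1/\varepsilon)$, this proves the lower bound. □

*Proof of Corollary 1.2.* Let $g_0=\max(0,x_1,\dots,x_{n-1})$ and $\varkappa=2\lceil(n-m)/2\rceil$. Integrate an approximation of $g_0$ against the measure of Lemma 2.4 with $\delta=\eta^{1/3}$. This gives $cL^{n-1}\le CL^{n-1-\varkappa}\sum|c_i|+o(1)$ as $\eta\to0$, which is the lower bound.

Suppose now that no approximation with $\sum|c_i|\le W$ exists. By the Hahn–Banach theorem there is $\sigma\in\mathscr M([-1,1]^{n-1})$ with $\|\sigma\|=1$ and $\int g_0\,d\sigma\ge\eta+W[\sigma]_m$. For $W=C\log^\varkappa(1/\eta)$ with $C$ large, and for small $\eta$, this contradicts Lemma 2.3 with $\delta=\eta^4$. □

We turn to Theorem 1.2. From now on $d=k-1\ge2$. For the upper bound we split a convex function into smooth bumps adapted to ellipsoids, in the spirit of the cap coverings of [2]. The cost of one bump is estimated by Radon inversion, as in [14].

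**Lemma 2.5.** *Let $f$ be a smooth function supported in the unit ball of $\mathbb R^d$, with derivatives up to order $d+3$ bounded by $1$. For every $d\times d$ matrix $A$, every $x_0\in\mathbb R^d$ and every $\sigma\in\mathscr M(T)$,*
$$\Big|\int f(A(x-x_0))\,d\sigma\Big|\le C\|A\|\,[\sigma]_2 .$$

*Proof.* Fourier inversion in polar coordinates gives $f(u)=\int_{S^{d-1}}g_\theta(\langle\theta,u\rangle)\,d\theta$, where
$$g_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat f(\rho\theta)|\rho|^{d-1}e^{-i\rho t}\,d\rho .$$
The function $\hat f(\rho\theta)|\rho|^{d+1}$ and its second derivative have bounded $L^1$ norms. Hence $|g_\theta''(t)|\le C/(1+t^2)$.

Put $\ell(x)=\langle\theta,A(x-x_0)\rangle$. On $T$, the function $g_\theta(\ell)$ differs by an affine function from $\int_{\ell(T)}g_\theta''(t)(\ell-t)^+dt$. For $t\in\ell(T)$ we have $|\ell-t|\le2\|A\|$ on $T$, so $|\int(\ell-t)^+d\sigma|\le2\|A\|[\sigma]_2$. It remains to integrate in $t$ and $\theta$. □

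The ellipsoids come from an exponential family. Let $K\subseteq[-1,1]^k$ be a convex body with nonempty interior and support function $h_K$. For $z\in\mathbb R^k$ let $Y$ have density proportional to $e^{\langle z,y\rangle}$ on $K$. Denote its mean by $b(z)$ and its covariance matrix by $\Gamma(z)$, and put $v(z)=\langle\Gamma(z)z,z\rangle$. The next lemma is a form of the properties of the entropic barrier of Bubeck and Eldan [7]; we include the proof.

**Lemma 2.6.** (i) *We have $0\le v\le k(k+1)$ and*
$$h_K(p)=\langle p,b(p)\rangle+\int_1^\infty v(\lambda p)\frac{d\lambda}{\lambda^2}. \tag{2.12}$$

(ii) *There is $c_0=c_0(k)\in(0,1)$ such that, for all $z$ and all $|u|\le c_0$,*
$$\tfrac12\Gamma(z)\le\Gamma\big(z+\Gamma(z)^{-1/2}u\big)\le2\Gamma(z).$$
*On the same ball, the derivatives of $u\mapsto v(z+\Gamma(z)^{-1/2}u)$ are bounded by constants depending only on $k$ and their order.*

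*Proof.* (i) For $z\ne0$ the variable $X=h_K(z)-\langle z,Y\rangle\ge0$ has density proportional to $e^{-t}a(t)$, where $a(t)$ is the volume of a hyperplane section of $K$. By the Brunn–Minkowski inequality, $a^{1/(k-1)}$ is concave on its support, so $a(t)/t^{k-1}$ is nonincreasing. Thus $X$ is stochastically smaller than a gamma variable with shape $k$. It follows that $v(z)\le\mathsf EX^2\le k(k+1)$ and $0\le h_K(z)-\langle z,b(z)\rangle\le k$.

In particular, $\langle p,b(\lambda p)\rangle\to h_K(p)$ as $\lambda\to\infty$. The derivative of this function of $\lambda$ is $v(\lambda p)/\lambda^2$, and (2.12) follows.

(ii) Write $\Gamma=\Gamma(z)$. The vector $Z=\Gamma^{-1/2}(Y-b(z))$ is log-concave, centered, and has identity covariance. By Borell's lemma [5], $\mathsf Ee^{c|Z|}\le C$ with constants depending only on $k$. Hence $\psi(u)=\log\mathsf Ee^{\langle u,Z\rangle}$ has uniformly bounded derivatives of each order on a fixed ball, and $\nabla^2\psi(0)=I$. With $\xi=\Gamma^{1/2}z$ we have
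$$\Gamma(z+\Gamma^{-1/2}u)=\Gamma^{1/2}\nabla^2\psi(u)\Gamma^{1/2},\qquad v(z+\Gamma^{-1/2}u)=\langle\nabla^2\psi(u)(\xi+u),\xi+u\rangle .$$
Since $|\xi|^2=v(z)\le k(k+1)$, both assertions follow. □

For the lower bound we need an estimate of Fresnel integrals that is uniform over polytopes.

**Lemma 2.7.** *Let $F$ be a convex polytope in $\mathbb R^r$ with at most $N$ facets. For $\operatorname{Re}z\ge0$, $z\ne0$,*
$$\Big|\int_Fe^{-z|y|^2}dy\Big|\le C_{r,N}|z|^{-r/2}.$$

*Proof.* Put $G_F(z)=z^{r/2}\int_Fe^{-z|y|^2}dy$, and $G_F=1$ if $r=0$. Let $F_j$ be the facets of $F$ and $a_j$ their signed distances from the origin. In the hyperplane of $F_j$ take the foot of the perpendicular as the origin. The divergence theorem for the field $ye^{-z|y|^2}$ gives
$$G_F'(z)=\frac1{2\sqrt z}\sum_ja_je^{-a_j^2z}G_{F_j}(z).$$
Integrate this identity along the ray $z+s$, $s>0$. On this ray $|z+s|\ge s$, and $\limsup_{s\to\infty}|G_F(z+s)|\le\pi^{r/2}$. Also $\int_0^\infty|a|s^{-1/2}e^{-a^2s}ds\le\sqrt\pi$ for all real $a$. Therefore
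$$|G_F(z)|\le\pi^{r/2}+\frac{\sqrt\pi}2\sum_j\sup|G_{F_j}|,$$
where the suprema are over the same half-plane. Induction on $r$ completes the proof. □

*Proof of Theorem 1.2. The upper bound.* Let $\sigma=S_{\mathbb E}-S_{\mathbb F}$. A maximum of admissible functions on $T$ is a uniform limit of functions $h_K$ with $K$ as in Lemma 2.6. So it suffices to estimate $\int h_K\,d\sigma$. We claim that
$$\Big|\int v(\lambda p)\,d\sigma\Big|\le C\lambda^{k/2}[\sigma]_2,\qquad\lambda\ge1. \tag{2.13}$$

Fix $\lambda\ge1$, and for $x\in\mathbb R^d$ put
$$R(x)=\lambda U^{\mathsf T}\Gamma(\lambda p(x))U,\qquad Q(x)=\lambda(I+R(x)),\qquad|u|_x=\langle Q(x)u,u\rangle^{1/2}.$$
Since $Q(x)\ge\lambda^2U^{\mathsf T}\Gamma(\lambda p(x))U$, Lemma 2.6(ii) has two consequences.

- If $|x'-x|_x\le c_0$, then $\frac12Q(x)\le Q(x')\le2Q(x)$.
- The function $u\mapsto v\big(\lambda p(x+Q(x)^{-1/2}u)\big)$ has bounded derivatives of each order on $|u|\le c_0$, uniformly in $x$, $\lambda$ and $K$.

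We use the usual partition of unity for a slowly varying metric [12, Section 1.4]. Choose a maximal set of points $x_j$ in the unit ball such that the ellipsoids $E_j=\{x:|x-x_j|_{x_j}<c_0/8\}$ are disjoint. By the first property, the concentric ellipsoids of radius $c_0/2$ cover the unit ball. By comparison of volumes, each concentric ellipsoid of radius $c_0$ meets boundedly many of the others, and their matrices $Q$ are comparable with its own.

Fix a smooth function $\beta$ supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Put
$$\beta_j(x)=\beta\big(c_0^{-1}Q(x_j)^{1/2}(x-x_j)\big),\qquad\chi_j=\beta_j\prod_{i<j}(1-\beta_i).$$
Then $\sum\chi_j=1$ on $T$. In the variable $u=Q(x_j)^{1/2}(x-x_j)$, the function $\chi_j(x)v(\lambda p(x))$ is supported in the unit ball and has bounded derivatives. By Lemma 2.5, the left side of (2.13) is at most $C[\sigma]_2\sum_j\|Q(x_j)\|^{1/2}$.

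The $E_j$ are disjoint, lie in $\{|x|\le2\}$, and have volumes proportional to $\det Q(x_j)^{-1/2}$. All eigenvalues of $I+R$ are at least $1$, so $\|I+R\|\le\det(I+R)$. Hence
$$\sum_j\|Q(x_j)\|^{1/2}\le C\int_{|x|\le2}\|Q\|^{1/2}(\det Q)^{1/2}dx\le C\lambda^{(d+1)/2}\int_{|x|\le2}\det(I+R)\,dx .$$
Now $I+R$ is the Jacobian matrix of the map $x\mapsto x+U^{\mathsf T}b(\lambda p(x))$. This map is injective, being the gradient of a strictly convex function. It sends $\{|x|\le2\}$ into the ball of radius $2+\sqrt k$. So the last integral is at most $C$, which proves (2.13).

The derivatives of $b$ are cumulants of a random vector in $[-1,1]^k$. Thus the first term in (2.12) has bounded derivatives on $\{|x|\le2\}$. After multiplication by a cutoff function, Lemma 2.5 bounds its integral by $C[\sigma]_2$. In the second term use (2.13) for $\lambda\le\Lambda$, and the boundedness of $v$ and $\|\sigma\|$ for $\lambda>\Lambda$. Since $k\ge3$, we obtain
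$$[\sigma]_\infty\le C\big(\Lambda^{(k-2)/2}[\sigma]_2+\Lambda^{-1}\big),\qquad\Lambda\ge1 .$$
If $\Delta_m\le\varepsilon$, then $[\sigma]_2\le2k\varepsilon$. The choice $\Lambda=\varepsilon^{-2/k}$ gives $\Delta_\infty\le C\varepsilon^{2/k}$.

*The lower bound.* Rescale the coordinates so that $T$ contains the ball $\{|x|\le2\}$. Let $\chi$ be the derivative of order $2d$ of a smooth function supported in $(-1,1)$, chosen so that $\chi(0)\ne0$. For $0<h\le1/2$ put
$$u(x)=h\,\chi\Big(\frac{|x|^2-1}h\Big),\qquad\sigma(dx)=\operatorname{Lap}u(x)\,dx,$$
where $\operatorname{Lap}$ is the Laplacian. Then $\sigma\in\mathscr M(T)$. Also $\|\sigma\|\le C$, because the density is $O(1/h)$ on a shell of volume $O(h)$.

Let $g$ be a maximum of $m$ admissible functions. Its distributional Laplacian is a sum of at most $\binom m2$ terms. Each term is the $(d-1)$-dimensional volume on the common facet of two regions of linearity, multiplied by the bounded jump of the gradient. Intersecting such a facet with $[-2,2]^d$, we get a polytope $F$ with at most $m+2d$ facets. By Fourier inversion and Lemma 2.7, applied in the hyperplane of $F$,
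$$\Big|\int_Fu\Big|\le Ch\int|\hat\chi(s)|\,\Big|\int_Fe^{-is|x|^2/h}\Big|\,ds\le Ch^{(d+1)/2}\int|\hat\chi(s)|\,|s|^{-(d-1)/2}ds .$$
The last integral is finite, since $\hat\chi$ decreases rapidly and is $O(|s|^{2d})$ at zero. As $\int g\,d\sigma=\int u\operatorname{Lap}g$, we conclude that
$$[\sigma]_m\le Ch^{k/2}. \tag{2.14}$$

Now take $\mathsf f(x)=(|x|^2-1)^+$, which is convex and Lipschitz on $T$. Its Laplacian is twice the surface measure of the unit sphere plus the density $2d\,\mathbf 1_{\{|x|>1\}}$. Therefore
$$\int\mathsf f\,d\sigma=2|S^{d-1}|\,\chi(0)\,h+O(h^2). \tag{2.15}$$
Multiply $\sigma$ by a constant so that $\|\sigma\|\le2$, and take $h=c\varepsilon^{2/k}$ with $c$ small. By Lemma 2.1 and (2.14), we obtain a pair of experiments with $\Delta_m\le\varepsilon$. By (2.1) and (2.15), this pair has $\Delta_\infty\ge c\varepsilon^{2/k}$. □

*Proof of Corollary 1.1.* The first assertion is Theorem 1.1 with $m=2$ and $n=k$, since $2\lceil(k-2)/2\rceil=2\lfloor(k-1)/2\rfloor$. The bound for f-divergences follows from (2.1), Lemma 2.1 and Theorem 1.2. It is attained by a constant multiple of the function $\mathsf f$ in (2.15). □
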